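# SECOND ORDER ADAPTIVE ESTIMATION OF A DISTRIBUTION FUNCTION IS POSSIBLE AT THREE POINTS BUT NOT AT TWO

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution function is estimated under squared error weighted by a probability measure $\mu$ on $[0,1]$. Over a Hölder ball of densities of known smoothness $s$, bounded away from zero on $[0,1]$, the best uniform gain over the empirical distribution function is worth order $n^{2s/(2s+1)}$ observations. We prove that one estimator can attain this order for all $s$ if and only if the support of $\mu$ has at least three points. In that case we construct such an estimator from recursively updated kernel sums. Its risk exceeds that of the empirical distribution function by at most $o(n^{-2})$, uniformly over all distributions. For two support points, the best gain compatible with an excess risk of at most $n^{-2}$ under all distributions has order $(n\log\log n)^{2s/(2s+1)}/\log n$. The optimality and impossibility statements concern balls of sufficiently large radius.

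## 1. Introduction

Suppose that $X_1,X_2,\dots$ are drawn independently from an unknown distribution function $F$, and denote by $F_n^*$ the empirical distribution function of the first $n$ observations.

For smooth $F$, the estimator $F_n^*$ can be improved at the second order, as was shown by Read [18], Azzalini [2], Reiss [19] and Falk [8]. Isogai and Hirose [14] introduced kernel estimators which can be updated without keeping the sample. They proved consistency for absolutely continuous $F$ and expanded the mean square error when the density has a given number of derivatives. Slaoui [20] studied the tuning of such recursions. The right amount of smoothing depends on the smoothness of $F$, whereas $F_n^*$ needs no assumption. We ask whether the improvement can be obtained without knowing the smoothness, and without harm when there is none.

Let $\mu$ be a probability measure on $[0,1]$. We define the *gain* of an estimator $\tilde F_n$ by

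$$\Delta_n(\tilde F_n,F)=n^2\int\Big\{E\big(F_n^*(x)-F(x)\big)^2-E\big(\tilde F_n(x)-F(x)\big)^2\Big\}\,\mu(dx).$$

When it is $o(n)$, the gain divided by $\int F(1-F)\,d\mu$ is asymptotically the number of observations saved. For $s>0$ and $j=\lceil s\rceil-1$, let $\|f\|_s$ be the sum of the supremum norms of $f,\dots,f^{(j)}$ and the Hölder constant of order $s-j$ of $f^{(j)}$, all on the real line. Let $\Sigma(s,L)$ consist of those $F$ whose density satisfies $\|f\|_s\le L$ and $f\ge1/L$ on $[0,1]$. Put

$$\Gamma_s=n^{2s/(2s+1)}.$$

For every $\mu$ and large $L$, the best uniform gain on $\Sigma(s,L)$ is of order $\Gamma_s$ when $s$ is known (Remark 4.1 and Theorem 5.1). When $s$ is unknown, the answer depends on $\mu$.

(i) If $\mu$ has at least three support points, one estimator has gain of order $\Gamma_s$ on every $\Sigma(s,L)$, and gain at least $-o(1)$ uniformly over all $F$, continuous or not (Theorem 4.1).

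(ii) If the atoms of $\mu$ are small enough, the construction retains any prescribed fraction, less than one, of the gain of the best bandwidth on a geometric grid. This holds uniformly over equicontinuous densities bounded above and away from zero on $[0,1]$ (Theorem 4.2).

(iii) If $\mu$ has at most two support points, $r<s$ and $L$ is large, a gain of order $\Gamma_s$ on $\Sigma(s,L)$ forces a loss of the same order somewhere in $\Sigma(r,L)$ (Corollary 5.1). For two points we determine the exact order of the gain compatible with a bounded loss (Theorem 6.1).

The closest earlier work is that of Golubev and Levit [11, 12] and Efromovich [7], who obtained exact second order minimax constants and adaptive estimators for integrated risks. Those risks average over a growing number of noise components, which is not the case at finitely many points. For a density at a point, adaptation under squared error costs a logarithmic factor (Lepski [15], Brown and Low [5]; see Cai and Low [6] for shrinking neighborhoods). That cost persists for any finite number of points, because a sum of risks dominates each term. Gains have a sign, so a gain at one point can pay for a loss at another. Result (i) shows that three points suffice for this, with no logarithmic loss.

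The number three comes from the phenomenon of Stein [21]. Our estimator is modeled on the multiple shrinkage estimator of George [9] and the superharmonic calculus of Stein [22]. The new ingredients are the choice of shrinkage targets, a weighting which removes all dependence on their number, and a risk bound valid for every $F$. The bounds for arbitrary estimators use the van Trees method (Levit [17], Gill and Levit [10]) and the planar capacity argument of Brown [4]. Improvement on a submodel under a bound on the maximum risk was studied for parametric problems by Hodges and Lehmann [13], Bickel [3] and Armstrong, Kline and Sun [1].

The estimators are constructed in Section 2. Section 3 bounds their risk for arbitrary $F$, and Section 4 treats smooth $F$. Section 5 contains the bounds that apply to all estimators. Section 6 is devoted to two points.

## 2. Recursive shrinkage estimators

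We first define the estimators at finitely many points and then pass to a general $\mu$.

Let $k$ be a bounded Borel function, vanishing outside $[-1,1]$, such that

$$\int k(y)\,dy=1,\qquad \int yk(y)\,dy=0,\qquad \kappa\equiv\int_0^1yk(y)\,dy>0 .$$

Put $K(y)=\int_{-\infty}^yk$, $\xi(y)=I(y\ge0)-K(y)$ and $\kappa'=\int\xi^2$, where $I$ denotes an indicator. The function $\xi$ is bounded and vanishes outside $[-1,1]$. Integration by parts gives

$$\int_0^1\xi(y)\,dy=\kappa,\qquad \int y^{j-1}\xi(y)\,dy=\frac1j\int y^jk(y)\,dy\quad(j\ge1).\tag{2.1}$$

Since $1,y,\dots,y^j$ and $\max(y,0)$ are linearly independent on $[-1,1]$, such a kernel exists with vanishing moments of orders $1,\dots,j$, for any $j$.

Fix $q>1$, $i_0\ge1$ and $M>1$. For $h\in\{q^{-1},q^{-2},\dots\}$, set $U_0(x,h)=0$ and

$$U_n(x,h)=U_{n-1}(x,h)+I(nh\ge i_0)\,\big(\xi_n,\ \xi_nI(X_n\le x),\ \xi_n^2\big),\qquad \xi_n=\xi\Big(\frac{x-X_n}{h}\Big).\tag{2.2}$$

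At time $n$, only $O(\log n)$ bandwidths have a nonempty sum. We use those in

$$H_n=\{q^{-j}:\ n^{-1}\log n\le q^{-j}\le1/\log n\},$$

and write $\sigma_h=(nh)^{-1/2}$.

Let $x_1,\dots,x_d$ be distinct points of $[0,1]$. Define $A_h\in R^{3d}$ by

$$A_h=(t_a,l_a,\nu_a)_{a\le d},\qquad (t_a,l_a,\nu_a)=\sigma_h^2\,U_n(x_a,h).$$

Let $O\subset R^{3d}$ be the set where all $l_a$ are positive. Choose a $C^\infty$ function $\chi:R^{3d}\to[0,1]$, with compact support in $O$, which equals one on a neighborhood of

$$\{t_a=0,\ \ \kappa/M\le l_a\le\kappa M,\ \ 0\le\nu_a\le\kappa'M\ \text{ for all }a\}.$$

For $A_h\in O$, put

$$z_h=(t_a/l_a)_{a\le d},\qquad \rho_h=(\sigma_h^2+|z_h|^2)^{1/2}.$$

Now let $d\ge3$, $\gamma=(d-2)/2$ and $p=4\gamma+8$. Define

$$m_h=\sigma_h^{1/4}\chi(A_h)^p\rho_h^{-\gamma},\qquad W=1+\sum_{h\in H_n}m_h,\qquad g=-(d-2)\sum_{h\in H_n}\frac{m_h}{W}\,\frac{z_h}{\rho_h^2},\tag{2.3}$$

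where terms with $A_h\notin O$ are zero. The estimator of $F(x_a)$ is $F_n^*(x_a)+g_a/n$.

For a general $\mu$, take disjoint compact intervals $J_1,\dots,J_d\subset[0,1]$ of positive measure, possibly single points. Let $P_a$ be $\mu$ conditioned on $J_a$, and put $P=P_1\times\dots\times P_d$ and $\mu_0=\min_a\mu(J_a)$. Define

$$\tilde F_n(x)=F_n^*(x)+\frac{\mu_0}{n\,\mu(J_a)}\int g_a\big|_{x_a=x}\prod_{b\ne a}P_b(dx_b)\qquad(x\in J_a),\tag{2.4}$$

and $\tilde F_n=F_n^*$ elsewhere.

REMARK 2.1. (i) We call an estimator *recursive* if it is computed from $F_n^*$ and finitely many families of sums (2.2). This is wider than the definition in [14], where the previous estimate is the only thing retained. For finitely supported $\mu$, (2.4) requires $O(\log n)$ stored numbers.

(ii) Apart from the omitted initial terms, $ht_a$ is the difference between $F_n^*(x_a)$ and a kernel estimator. Thus (2.3) shrinks $F_n^*$ toward all these kernel estimators at once.

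(iii) The function $\tilde F_n$ need not be monotone. Its projection in $L^2(\mu)$ onto the nondecreasing functions with values in $[0,1]$ has at least the same gain.

## 3. Risk of the estimators under arbitrary distributions

No assumption is made on $F$ in this section. The letters $c,C$ denote positive constants. They may depend on the choices made in Section 2 and on a lower bound for the distances $|x_a-x_b|$, but not on $F$, $n$ or $h$.

The gain at $x$ of any estimator $F_n^*+g/n$ equals

$$\Delta_n(x)=-2\,\mathrm{Cov}\Big(\sum_{i\le n}I(X_i\le x),\,g(x)\Big)-Eg(x)^2.\tag{3.1}$$

This is concave in $g$ and vanishes at $g=0$. Write $\Delta_n(x_1,\dots,x_d)$ for the sum of the gains of the $d$-point estimator. Jensen's inequality shows that (2.4) satisfies

$$\Delta_n(\tilde F_n,F)\ge\mu_0\int\Delta_n(x_1,\dots,x_d)\,dP.\tag{3.2}$$

For a function $\Phi$ of the sums, let $D_i\Phi$ be $\Phi$ minus its value after the terms containing $X_i$ have been deleted, with $H_n$ and $\sigma_h$ unchanged. Put

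$$\mathcal L_a\Phi=\sum_{i\le n}\big(I(X_i\le x_a)-F(x_a)\big)D_i\Phi .$$

Since $\Phi-D_i\Phi$ is independent of $X_i$, (3.1) gives, for every bounded $R^d$-valued function $g$ of the sums,

$$\Delta_n(x_1,\dots,x_d)=E\,\mathcal S(g),\qquad \mathcal S(g)\equiv-2\sum_a\mathcal L_ag_a-|g|^2.\tag{3.3}$$

The next lemma shows that $\mathcal L_a$ acts almost as $\partial/\partial z_a$, for every bandwidth. We drop the subscript $h$. Let $\delta_i$ be the contribution of $X_i$ to $A$, let $e_a$ be the $a$th unit vector, and set

$$v_a=\sum_i\big(I(X_i\le x_a)-F(x_a)\big)\delta_i .$$

LEMMA 3.1. *Let $h<\min_{a\neq b}|x_a-x_b|$, and let $A$ lie in a fixed compact subset of $O$. Then $|v_a|\le C$. In the direction $v_a$, the derivative of $t=(t_b)_{b\le d}$ is $l_ae_a+O(|t|)$, and that of $z$ is $(1-z_a)e_a$. For every $C^2$ function $\Phi$ of $A$,*

$$|\mathcal L_a\Phi-\nabla\Phi(A)\cdot v_a|\le C\sigma^2\sup|\nabla^2\Phi|,$$

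$$\Big(\sum_i|D_i\Phi|^2\Big)^{1/2}\le C\sigma\sup|\nabla\Phi|,\qquad \max_i|D_i\Phi|\le C\sigma^2\sup|\nabla\Phi|,$$

*where the suprema are over the segments joining $A$ to the points $A-\delta_i$.*

PROOF. For $b\ne a$, the indicator $I(y\le x_a)$ is constant on $|y-x_b|\le h$. Hence the $b$th block of $v_a$ is $(t_b,l_b,\nu_b)$ multiplied by a number in $[-1,1]$, and the derivative of $t_b/l_b$ vanishes. The first two entries of the $a$th block are $l_a-F(x_a)t_a$ and $l_a-F(x_a)l_a$, and the third is at most $\nu_a$ in absolute value. The derivative of $t_a/l_a$ is therefore $1-z_a$.

Finally, $|\delta_i|\le C\sigma^2$ and $\sum_i|\delta_i|^2\le C\sigma^2\sum_b\nu_b\le C\sigma^2$. Taylor's formula gives the three inequalities. $\square$

Put $w_h=m_h/W$ and

$$V=\sum_{h\in H_n}w_h\rho_h^{-2}.$$

THEOREM 3.1. *Let $d\ge3$. There is a sequence $\varepsilon_n\to0$ such that, for all large $n$ and every distribution function $F$, the estimator defined by (2.3) satisfies*

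$$\Delta_n(x_1,\dots,x_d)\ge\big((d-2)^2-\varepsilon_n\big)EV-\varepsilon_n .$$

*This holds uniformly over points with a given minimal spacing. In particular, (2.4) satisfies $\inf_F\Delta_n(\tilde F_n,F)\ge-\varepsilon_n$ for large $n$.*

PROOF. Put $G_h=2\sigma_h^{1/4}\chi^p\,\nabla_z\rho_h^{-\gamma}$ and $G=\sum_hG_h$. Then $g=G/W$, and $|g|\le(d-2)V^{1/2}$ by the Schwarz inequality.

We begin with a single bandwidth. Let $\mathcal K\subset O$ be a compact neighborhood of the support of $\chi$, and set

$$b_h=\sigma_h^{1/4}\big(\chi(A_h)+\sigma_h\big)^{p-2}\rho_h^{-\gamma}\,I(A_h\in\mathcal K).$$

Recall that $\sigma_h\le(\log n)^{-1/2}$ and $|\delta_i|\le C\sigma_h^2$. If $A_h\notin\mathcal K$ and $n$ is large, then $m_h$, $G_h$ and all their differences $D_i$ vanish.

If $A_h\in\mathcal K$, then $\sigma_h\le\rho_h\le C$, and both $\rho_h$ and $\chi$ change by $O(\sigma_h^2)$ along the segments of Lemma 3.1. On these segments the derivatives of order $j\le2$ of $m_h$ and $G_h$ are thus $O(b_h\rho_h^{-j})$ and $O(b_h\rho_h^{-j-1})$. Lemma 3.1 yields

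$$\mathcal L_am_h=\tfrac12G_{h,a}+O(b_h),\qquad \sum_a\mathcal L_aG_{h,a}\le-2\gamma^2m_h\rho_h^{-2}+Cb_h/\rho_h.\tag{3.4}$$

The error terms contain the Taylor remainders, the derivatives of $\chi^p$, and the contributions of $-z_a$ in the factor $1-z_a$. For the main term of the second relation we used

$$\sum_a\frac{\partial^2\rho^{-\gamma}}{\partial z_a^2}=-\gamma\rho^{-\gamma-2}\Big(d-(\gamma+2)\frac{|z|^2}{\rho^2}\Big)\le-\gamma^2\rho^{-\gamma-2}.$$

The same lemma gives

$$\Big(\sum_i|D_im_h|^2\Big)^{1/2}\le Cb_h,\qquad\Big(\sum_i|D_iG_h|^2\Big)^{1/2}\le Cb_h/\rho_h,\qquad|D_im_h|\le C\sigma_hb_h.\tag{3.5}$$

Next we sum the errors over $h$. If $\chi\ge\sigma_h^{1/4}$, then $\sigma_hb_h\le C\sigma_h^{1/2}m_h$. Otherwise $b_h\le C\sigma_h^{(p-2)/4-\gamma}\le C$. As the $\sigma_h$ form a geometric sequence, it follows that for large $n$

$$\max_i|D_iW|\le CW\sum_h\sigma_h^{1/2}\le W/2.\tag{3.6}$$

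For $j=0,1$ put $R_j=W^{-1}\sum_hb_h\rho_h^{-j}$. Since $W\ge1$ and $\rho_h\ge\sigma_h$,

$$W^{-1}b_h\rho_h^{-j}\le C\sigma_h^{1/(2p)}w_h^{1-2/p}\rho_h^{-j-2\gamma/p}+C\sigma_h .$$

We have $w_h\le1$, $w_h\rho_h^{-2}\le V$, $\gamma/p\le1/4$ and $j/2+\gamma/p\le1-2/p$. Therefore

$$R_j\le C\tau_n(1+V)^{j/2+1/4},\qquad \tau_n\equiv\sum_{h\in H_n}\sigma_h^{1/(2p)}\to0.\tag{3.7}$$

Finally we use the exact identity $D_ig=(D_iG-gD_iW)/(W-D_iW)$. By (3.5), (3.6) and the Schwarz inequality,

$$\mathcal L_ag_a=W^{-1}\big(\mathcal L_aG_a-g_a\mathcal L_aW\big)+O\big((R_1+|g|R_0)R_0\big).$$

Summing over $a$ and inserting (3.4), we get

$$\sum_a\mathcal L_ag_a\le-2\gamma^2V-\tfrac12|g|^2+C(R_1+|g|R_0)(1+R_0).$$

By (3.7), the last term is at most $C\tau_n(1+V)$. Hence $\mathcal S(g)\ge(d-2)^2V-C\tau_n(1+V)$ for every sample. The theorem follows from (3.3) and (3.2). $\square$

## 4. Gain of the estimators under smooth densities

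We now show that one good bandwidth makes $V$ large, whatever happens at the others. The factor $\sigma_h^{1/4}$ in (2.3) was introduced for this purpose.

LEMMA 4.1. *Suppose that $\chi(A_h)=1$ and $\rho_h\le B\sigma_h$ for some $h\in H_n$. Then, for every $\lambda\ge1$,*

$$V\ge(\lambda\rho_h)^{-2}\big(1+C_qB^{1/4}\lambda^{1/4-\gamma}+B^\gamma\sigma_h^{1/4}\big)^{-1},\qquad C_q=\frac{2}{1-q^{-1/8}} .$$

PROOF. The $\sigma_{h'}$ form a geometric sequence of ratio $q^{1/2}$, and $\gamma\ge1/2$. Hence the sum of $m_{h'}$ over those $h'$ with $\rho_{h'}>\lambda\rho_h$ is at most

$$\sum_{h'}\sigma_{h'}^{1/4}\max(\lambda\rho_h,\sigma_{h'})^{-\gamma}\le C_q(\lambda\rho_h)^{1/4-\gamma}\le C_qB^{1/4}\lambda^{1/4-\gamma}m_h .$$

Also $1\le B^\gamma\sigma_h^{1/4}m_h$. The remaining terms of $W$ include $m_h$, and each of them has $\rho_{h'}\le\lambda\rho_h$. This proves the lemma. $\square$

CONDITION A. $\mathcal F$ is a family of distribution functions whose densities have a common modulus of continuity on the real line and satisfy $1/M\le f\le M$ on $[0,1]$.

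Put $\beta_h(x)=(n/h)^{1/2}E\xi((x-X_1)/h)$. The sums (2.2) contain $n(1-o(1))$ terms for $h\in H_n$, and $\int\xi=0$. Under Condition A we therefore have, uniformly in $F\in\mathcal F$, $x_a\in[0,1]$ and $h\in H_n$,

$$E(t_a,l_a,\nu_a)=\big(0,\kappa f(x_a),\kappa'f(x_a)\big)+o(1),\qquad E|A_h-EA_h|^2\le C\sigma_h^2,\tag{4.1}$$

$$\sigma_h^{-2}Et_a^2\le\kappa'f(x_a)+\beta_h(x_a)^2+o(1).\tag{4.2}$$

In particular, $\chi(A_h)=1$ with probability tending to one. If the moments of $k$ of orders $1,\dots,\lceil s\rceil$ vanish, (2.1) and Taylor's formula give

$$|\beta_h(x)|\le C(nh^{2s+1})^{1/2}\qquad\text{for }F\in\Sigma(s,L).\tag{4.3}$$

THEOREM 4.1. *Let the support of $\mu$ contain at least three points. There are recursive estimators $\tilde F_n$, depending only on $\mu$, and numbers $\varepsilon_n\le1$ tending to zero, such that*

$$\Delta_n(\tilde F_n,F)\ge-\varepsilon_n\qquad\text{for every }n\text{ and every distribution function }F,$$

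*and, for all $s>0$ and $L>1$,*

$$\liminf_{n\to\infty}\ n^{-2s/(2s+1)}\inf_{F\in\Sigma(s,L)}\Delta_n(\tilde F_n,F)>0 .$$

PROOF. Choose $J_1,J_2,J_3$ around three support points. For $j\ge1$, let $\tilde F_n^{(j)}$ be the estimator (2.4) with $d=3$, $q=2$, $i_0=2^j$, $M=j+1$, and a kernel whose moments of orders $1,\dots,j$ vanish.

Let $j\ge\max(s,L)$, so that $\Sigma(s,L)$ satisfies Condition A. Take $h\in H_n$ within a factor two of $n^{-1/(2s+1)}$. By (4.1)–(4.3) and Markov's inequality, there is a constant $B$ such that the hypotheses of Lemma 4.1 hold with probability at least $1/2$. This is true for all large $n$, uniformly over $\Sigma(s,L)$ and the three points. Taking $\lambda=1$ gives $EV\ge cnh\ge c\,\Gamma_s$. By Theorem 3.1 and (3.2), the gain of $\tilde F_n^{(j)}$ on $\Sigma(s,L)$ is at least $c\,\Gamma_s$ for large $n$.

By Theorem 3.1 we can choose $n_j\uparrow\infty$ so that $\inf_F\Delta_n(\tilde F_n^{(j)},F)\ge-1$ for $n\ge n_j$. Define

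$$\tilde F_n=F_n^*+\sum_{j:\,n_j\le n}2^{-j}\big(\tilde F_n^{(j)}-F_n^*\big).$$

Since $i_0=2^j$, only $O(\log^2n)$ sums are nonempty at each $x$. By concavity, the gain of $\tilde F_n$ is at least $\sum_{n_j\le n}2^{-j}\Delta_n(\tilde F_n^{(j)},F)$. The first assertion follows from Theorem 3.1 and dominated convergence. The second follows by keeping one term with $j\ge\max(s,L)$ and bounding the sum of the others below by $-1$. $\square$

We next compare our construction with the kernel estimators

$$\hat F_{n,h}(x)=n^{-1}\sum_{i\le n}K((x-X_i)/h).$$

By (3.1), the gain of $\hat F_{n,h}$ at $x$ is, with the same uniformity as in (4.1),

$$nh\big\{2\kappa f(x)-\kappa'f(x)-\beta_h(x)^2+o(1)\big\}.\tag{4.4}$$

REMARK 4.1. In the same way, $F_n^*+c(\hat F_{n,h}-F_n^*)$ has gain $nh\{2c\kappa f-c^2(\kappa'f+\beta_h^2)+o(1)\}$ at each point. Take $h\asymp n^{-1/(2s+1)}$ and $c$ small. Then (4.3) shows that the order $\Gamma_s$ is attainable on $\Sigma(s,L)$ for every $\mu$ when $s$ and $L$ are known.

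THEOREM 4.2. *Fix $k$, $q$, a family $\mathcal F$ satisfying Condition A, and $0<\eta\le1/2$. There is $\alpha>0$ with the following property. If no atom of $\mu$ has mass greater than $\alpha$, then there are recursive estimators with $\inf_F\Delta_n(\tilde F_n,F)\ge-o(1)$, the infimum being over all distribution functions, such that for all large $n$*

$$\Delta_n(\tilde F_n,F)\ge(1-\eta)\max_{h\in H_n}\Delta_n(\hat F_{n,h},F)\qquad\text{for every }F\in\mathcal F.$$

PROOF. We choose a small $\varepsilon$, then a large $d\ge1/\varepsilon$, and then a small $\alpha$. In this proof $c$ and $C$ do not depend on these three numbers or on $\eta$.

Divide $[0,1]$ into finitely many intervals on which every density of $\mathcal F$ oscillates by at most $\varepsilon$. By cutting at quantiles, we see that an interval of mass $w>3d\alpha$ contains $d$ disjoint compact intervals, each of mass at least $w/d-3\alpha$. Use (2.4) on each such group, and $F_n^*$ elsewhere. Theorem 3.1 gives the first assertion. The sum $\mu'$ of the measures $\mu_0\sum_aP_a$ over the groups satisfies $\mu'\le\mu$, and it has mass at least $1-\varepsilon$ if $\alpha$ is small.

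Fix $h\in H_n$ and points $x_a\in J_a$ in one group. Put

$$\phi=\kappa f(x_1),\qquad Z=d^{-1}\sum_a\big(\kappa'f(x_a)+\beta_h(x_a)^2\big)\ge\kappa'/M .$$

By (4.4), the sum $\hat\Delta$ of the gains of $\hat F_{n,h}$ at these points is at most $dnh(2\phi-Z+C\varepsilon)$ for large $n$. We claim that

$$\Delta_n(x_1,\dots,x_d)-(1-\eta)\hat\Delta\ge dnh(c\eta-C\varepsilon)-\varepsilon_n.\tag{4.5}$$

If $Z>4\kappa M$, then $2\phi-Z\le-2\kappa M$, and (4.5) follows from Theorem 3.1 and $V\ge0$.

Let $Z\le4\kappa M$, so that $c\le\phi^2/Z\le C$. Let $\Omega$ be the event that $\chi(A_h)=1$, all $l_a\ge\phi-2\kappa\varepsilon$, and $|t|^2\le dZ\sigma_h^2/\varepsilon$. By (4.1) and (4.2), for large $n$,

$$\Pr(\Omega)\ge1-2\varepsilon,\qquad E[\rho_h^2I(\Omega)]\le(1+C\varepsilon)\sigma_h^2dZ/\phi^2 .$$

On $\Omega$, Lemma 4.1 applies with $B=C(d/\varepsilon)^{1/2}$ and $\lambda=1+\varepsilon$. Since $B^{1/4}\lambda^{1/4-\gamma}\to0$ as $d\to\infty$, it gives $V\ge(1-C\varepsilon)\rho_h^{-2}$ when $d$, and then $n$, are large. The Schwarz inequality yields $E[\rho_h^{-2}I(\Omega)]\ge\Pr(\Omega)^2/E[\rho_h^2I(\Omega)]$. Theorem 3.1 now shows that

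$$\Delta_n(x_1,\dots,x_d)\ge dnh(\phi^2/Z-C\varepsilon)-\varepsilon_n .$$

As $\phi^2/Z\ge(1-\eta)(2\phi-Z)+\eta\phi^2/Z$, we obtain (4.5).

Integrate (4.5) as in (3.2) and sum over the groups. By (4.4), the measure $\mu-\mu'$ contributes at most $C\varepsilon nh$ to the gain of $\hat F_{n,h}$. Thus

$$\Delta_n(\tilde F_n,F)-(1-\eta)\Delta_n(\hat F_{n,h},F)\ge nh(c\eta-C\varepsilon)-o(1).$$

Since $nh\ge\log n$, this is positive for small $\varepsilon$ and large $n$. $\square$

## 5. Upper bounds for the gain of all estimators

The results of this section apply to every estimator $F_n^*+g/n$, recursive or not. Randomization cannot increase the gain, by Jensen's inequality.

Fix a compactly supported $C^\infty$ density $f_0$ which is positive on $[0,1]$. We call $L$ *large* if $L>1/\min_{[0,1]}f_0$ and $L>\|f_0\|_s$ for each smoothness index $s$ under consideration. For bounded $u$, put $f_u=f_0e^u/\int f_0e^u$. Hölder spaces are Banach algebras, so $\|f_u-f_0\|_s\le C\|u\|_s$ when $\|u\|_s\le1$. Hence $f_u$ defines a member of $\Sigma(s,L)$ when $\|u\|_s$ is small.

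We may assume that the risk is finite at $f_0$. It is then finite at every $f_u$, and differentiation under the expectation is permitted. Let $\vartheta$ be a $C^\infty$ function with values in $[0,1]$, equal to one on $(-\infty,-1]$ and to zero on $[1,\infty)$. Note that $\|\vartheta((\cdot-x)/h)\|_s\le Ch^{-s}$ for $h\le1$.

LEMMA 5.1. *Let $f_u\le L$. Let $v$ take values in $[0,1]$ and agree with $I(\cdot\le x)$ outside an interval of length $\ell$. Then, under $f_u$,*

$$\Delta_n(x)\le-2\frac{d}{d\tau}E_{u+\tau v}\,g(x)\Big|_{\tau=0}+2Ln\ell-\tfrac12E_u\,g(x)^2 .$$

PROOF. The derivative equals the covariance of $g(x)$ and $\sum_iv(X_i)$. It differs from the covariance in (3.1) by at most $(Ln\ell\,E_ug(x)^2)^{1/2}$. Twice this quantity is at most $2Ln\ell+\frac12E_ug(x)^2$. $\square$

We first verify that the order in Theorem 4.1 cannot be improved.

THEOREM 5.1. *For every $\mu$, every $s>0$ and large $L$, there is $C$ such that all estimators satisfy $\inf_{F\in\Sigma(s,L)}\Delta_n\le C\,\Gamma_s$.*

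PROOF. Choose $J$ with $2^J\asymp n^{1/(2s+1)}$. For $0\le j\le J$ and $0\le i\le2^j$, put $\vartheta_{j,i}(y)=\vartheta(2^jy-i)$. Let $\psi_{0,i}=\vartheta_{0,i}$, and $\psi_{j,i}=\vartheta_{j,i}-\vartheta_{j-1,\lfloor i/2\rfloor}$ for $j\ge1$. For fixed $j$, the supports of the $\psi_{j,i}$ have bounded overlap.

Let $u=\sum\alpha_{j,i}\psi_{j,i}$, where the $\alpha_{j,i}$ are independent with densities $a_j^{-1}\cos^2(\pi\alpha/2a_j)$ on $[-a_j,a_j]$, and $a_j=\eta2^{-(j+J)s/2}$. Then $\|u\|_s\le C\sum_ja_j2^{js}\le C\eta$. For small $\eta$, the prior is therefore concentrated on $\Sigma(s,L)$.

For $x\in[0,1]$, put $i_j=\lfloor2^jx\rfloor$. The sum $v=\sum_j\psi_{j,i_j}$ telescopes to $\vartheta_{J,i_J}$, so Lemma 5.1 applies with $\ell=2^{2-J}$. Let $T$ be the sum of the prior scores of the coordinates $\alpha_{j,i_j}$, and put $b=E_ug(x)$. After integration by parts, the prior mean of $\Delta_n(x)$ is at most that of

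$$2bT-\tfrac12b^2+Cn2^{-J}\le2T^2+Cn2^{-J}.$$

The prior mean of $T^2$ is $\pi^2\sum_ja_j^{-2}\le C2^{2Js}$. Integration over $x$ completes the proof. $\square$

For two points we need the following fact on analytic functions. Squares have sides parallel to the axes, and $|\cdot|_\infty$ is the maximum norm.

LEMMA 5.2. *Let $N\ge1$ be an integer, $\theta>0$ and $R=N\theta$. Let $\Phi$ be holomorphic near $\{z\in\mathbb C^2:|z|_\infty\le2R\}$ and bounded by $B$ on this set. Suppose that the integral of $|\Phi|$ over each square of half side at most $\theta$ in $[-R,R]^2$ is at most $b$. Then, with an absolute constant $C$,*

$$|\Phi(0)|\le C(b\theta^{-2}+2^{-N}B).$$

PROOF. Let $T$ be the Taylor polynomial of $\Phi$ of total degree $N$. Cauchy's estimates for $\lambda\mapsto\Phi(\lambda t)$ give $|\Phi-T|\le2^{-N}B$ on $[-R,R]^2$. We may assume $T(0)\ne0$.

Let $t_0$ maximize $(R-|t|_\infty)^2|T(t)|$ on $[-R,R]^2$, and put $\delta=R-|t_0|_\infty$. Then $|T|\le4|T(t_0)|$ for $|t-t_0|_\infty\le\delta/2$. Bernstein's inequality for polynomials bounds each first partial derivative by $16N|T(t_0)|/\delta$ for $|t-t_0|_\infty\le\delta/4$. Hence $|T|\ge|T(t_0)|/2$ on the square of half side $\delta/(64N)\le\theta$ about $t_0$. Integrating over this square, we get

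$$R^2|\Phi(0)|\le\delta^2|T(t_0)|\le CN^2(b+4\theta^22^{-N}B).\qquad\square$$

THEOREM 5.2. *Let $\mu$ have at most two support points. Let $0<r<s$ and let $L$ be large. There is $C$ such that the following holds for all large $n$ and all $D\in[\Gamma_r,\Gamma_s]$. If an estimator satisfies $\Delta_n\ge-D$ on $\Sigma(r,L)$, then*

$$\inf_{F\in\Sigma(s,L)}\Delta_n\le C\,\Gamma_s\,\frac{(1+\log\Lambda)^{2s/(2s+1)}}{\Lambda},\qquad\Lambda=1+\log(\Gamma_s/D).$$

PROOF. By Theorem 5.1 we may assume that $\Lambda$ exceeds a large constant. Let $\mu$ put masses $\mu_1,\mu_2\ge0$ at $x_1\ne x_2$; if $\mu_2=0$, set $g(x_2)=0$. With a small constant $\eta$, put

$$N=\lceil1+\log\Lambda\rceil,\quad h=D/n,\quad H=(nN)^{-1/(2s+1)},\quad\theta=\eta H^s,\quad R=N\theta,\quad R_0=\eta D^{-1/2}.$$

Then $h\le H$, $nHR^2=\eta^2N$ and $R_0/\theta\ge e^{(\Lambda-1)/2}\ge N+2$. For $\alpha,\beta\in R^2$ consider $f_u$ with

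$$u(y)=\sum_{a=1}^2\Big\{\alpha_a\vartheta\Big(\frac{y-x_a}H\Big)+\beta_a\vartheta\Big(\frac{y-x_a}h\Big)\Big\}.$$

Since $D\ge\Gamma_r$, we have $R_0h^{-r}\le\eta$. For small $\eta$, this distribution therefore belongs to $\Sigma(r,L)$ when $|\alpha|_\infty,|\beta|_\infty\le2R_0$. It belongs to $\Sigma(s,L)$ when $|\alpha|_\infty\le\theta$ and $\beta=0$.

Put $b(\alpha,\beta)=(\mu_aEg(x_a))_{a=1,2}$ and $\|g\|^2_{\alpha,\beta}=\sum_a\mu_aEg(x_a)^2$. On $|\alpha|_\infty,|\beta|_\infty\le2R_0$, Lemma 5.1 gives

$$Q\equiv(4L+1)D-2\,\mathrm{div}_\beta\, b\ \ge\ \Delta_n+D+\tfrac12\|g\|_{\alpha,\beta}^2\ \ge\ \tfrac12\|g\|_{\alpha,\beta}^2\ \ge\ \tfrac12|b|^2.\tag{5.1}$$

We first bound local integrals of $Q$. Fix $|\alpha|_\infty\le R_0$ and $|t_0|_\infty\le R$. Let $\varphi(\beta)$ vanish for $|\beta-t_0|\ge R_0$, and otherwise put

$$\varphi(\beta)=\min\Big\{1,\ \frac{\log(R_0/|\beta-t_0|)}{\log(R_0/2\theta)}\Big\}.$$

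In the plane, $\int|\nabla\varphi|^2\le C/\Lambda$ and $D\int\varphi^2\le C/\Lambda^2$. Integration by parts gives

$$\int Q\varphi^2d\beta=(4L+1)D\int\varphi^2+4\int\varphi\,b\cdot\nabla\varphi\le\frac C\Lambda+\frac14\int|b|^2\varphi^2 .$$

By (5.1), the last term is at most half the left-hand side. Thus

$$\int_{|\beta-t_0|_\infty\le\theta}Q(\alpha,\beta)\,d\beta\le C/\Lambda.\tag{5.2}$$

We must pass from these integrals to $\beta=0$. Let $w(\alpha)=\theta^{-2}\prod_a\cos^2(\pi\alpha_a/2\theta)$ on $|\alpha|_\infty\le\theta$, and define

$$\Phi(t)=\int Q(\alpha-t,t)\,w(\alpha)\,d\alpha .$$

By (5.1),

$$\inf_{\Sigma(s,L)}\Delta_n\le\Phi(0),\qquad\int\|g\|^2_{\alpha,0}\,w(\alpha)\,d\alpha\le2\Phi(0).\tag{5.3}$$

When $|t-t_0|_\infty\le\theta$, the point $\alpha-t$ ranges over a square of area $16\theta^2$. Since $Q\ge0$ and $w\le\theta^{-2}$, (5.2) verifies the integral condition of Lemma 5.2 with the bound $C/\Lambda$.

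Next we continue $\Phi$ analytically. Put $B_\alpha(t)=b(\alpha-t,t)$. Let $Y_i\in R^2$ have coordinates $\vartheta((X_i-x_a)/h)-\vartheta((X_i-x_a)/H)$, centered under the parameter $(\alpha,0)$. With expectations under that parameter,

$$B_{\alpha,a}(z)=\mu_a\,E\Big[g(x_a)\exp\Big(z\cdot\sum_iY_i\Big)\Big]\Big/\big(Ee^{z\cdot Y_1}\big)^n .$$

The vector $Y_1$ is bounded, $E|Y_1|^2\le CH$, and $R\to0$. For complex $|z|_\infty\le3R$, both $Ee^{z\cdot Y_1}$ and $E|e^{z\cdot Y_1}|^2$ are therefore $1+O(HR^2)$, with constants independent of $\eta$. Hence $B_\alpha$ is holomorphic there, and for small $\eta$,

$$|B_\alpha(z)|\le\|g\|_{\alpha,0}\,e^{CnHR^2}\le\|g\|_{\alpha,0}\,e^{N/8}.$$

We have $(\mathrm{div}_\beta b)(\alpha-t,t)=\mathrm{div}_tB_\alpha(t)+\mathrm{div}_\alpha B_\alpha(t)$. Integration by parts in $\alpha$ gives

$$\Phi(t)=(4L+1)D-2\int\mathrm{div}_tB_\alpha(t)\,w\,d\alpha+2\int B_\alpha(t)\cdot\nabla w\,d\alpha .$$

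Use Cauchy's estimate in the first integral, and use (5.3), the Schwarz inequality and $\int|\nabla w|^2/w=2\pi^2\theta^{-2}$. We obtain

$$|\Phi(z)|\le CD+Ce^{N/8}\theta^{-1}\Phi(0)^{1/2}\qquad(|z|_\infty\le2R).$$

Now $2^{-N}e^{N/8}\le e^{-N/2}\le\Lambda^{-1/2}$ and $D\le\Gamma_s/\Lambda\le\theta^{-2}/\Lambda$. Lemma 5.2 yields

$$\Phi(0)\le\frac{C}{\theta^2\Lambda}+C\Big(\frac{\Phi(0)}{\theta^2\Lambda}\Big)^{1/2},$$

so that $\Phi(0)\le C/(\theta^2\Lambda)$. Since $\theta^{-2}=\eta^{-2}\Gamma_sN^{2s/(2s+1)}$, the theorem follows from (5.3). $\square$

COROLLARY 5.1. *Let $\mu,r,s,L$ be as in Theorem 5.2. If a sequence of estimators has gain at least $c\,\Gamma_s$ on $\Sigma(s,L)$ for some $c>0$ and all large $n$, then there is $c'>0$ such that*

$$\inf_{F\in\Sigma(r,L)}\Delta_n\le-c'\,\Gamma_s\qquad\text{for all large }n.$$

*Consequently, for an arbitrary $\mu$, one sequence of estimators can attain the order $\Gamma_s$ on every $\Sigma(s,L)$ if and only if $\mu$ has at least three support points.*

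PROOF. Take $D=c'\Gamma_s$, with $c'$ so small that the bound of Theorem 5.2 is less than $c\,\Gamma_s$. For large $n$ we have $D\ge\Gamma_r$, so the hypothesis $\Delta_n\ge-D$ must fail. The second assertion follows from the first and Theorem 4.1. $\square$

## 6. Estimation at two points

We close by showing that Theorem 5.2 gives the exact order at two points when the permitted loss is bounded. The iterated logarithm is obtained by almost unbiased estimation of a band-limited function of a mean, a device used for another problem by Lepski, Nemirovski and Spokoiny [16].

THEOREM 6.1. *Let $\mu$ have exactly two support points, let $s>0$, and let $L$ be large for the indices $s$ and $s/2$. Among the estimators satisfying $\Delta_n\ge-1$ for every distribution function, the supremum of $\inf_{\Sigma(s,L)}\Delta_n$ is of exact order*

$$\frac{(n\log\log n)^{2s/(2s+1)}}{\log n}.$$

*This order is attained by recursive estimators depending on $s$ and $L$.*

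PROOF. The upper bound is Theorem 5.2 with $r=s/2$ and $D=\Gamma_r$. For the lower bound, by (3.2) and (3.3), it is enough to find $g$ such that $E\mathcal S(g)\ge-C$ for all $F$ and $E\mathcal S(g)$ has the stated order on $\Sigma(s,L)$. By concavity, a small constant multiple of $g$ then has the required properties.

We use the notation of Section 2 with $d=2$, $M=L$ and a kernel for which (4.3) holds. Put $\Lambda=\log n$ and $\omega^2=\eta\log\log n$, where $\eta$ is a small constant. Take one $h\in H_n$ with $h\asymp(n\omega^2)^{-1/(2s+1)}$, and drop the subscript $h$. Let $\mathcal K\subset O$ be a compact neighborhood of the support of $\chi$. Let $\chi_0$ be a second function like $\chi$ which equals one near $\mathcal K$. Put

$$y=t/\sigma,\qquad Y=\chi_0(A)^3(1+|y|)^{-4}.$$

On compact subsets of $O$ we have $\rho\asymp\sigma(1+|y|)$.

*Step 1.* Let $u=\log(C_0/\rho)$, with $C_0$ so large that $u\ge1$ on a compact neighborhood in $O$ of the support of $\chi_0$. For large $n$ we have $u\le\Lambda$. Put $\psi=\nabla_z\log u=-z/(\rho^2u)$ and $g^0=\chi_0^3\psi$. Direct calculation gives

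$$-2\,\mathrm{div}\,\psi-|\psi|^2=\frac{4\sigma^2}{\rho^4u}+\frac{|z|^2}{\rho^4u^2}\ge\frac{3\sigma^2}{\rho^4u}+\frac1{(\rho u)^2}.$$

The derivatives of order $j\le2$ of $\psi$ are $O(\rho^{-1-j}/u)$. As in the proof of (3.4), Lemma 3.1 gives

$$\sum_a\mathcal L_ag_a^0=\chi_0^3\,\mathrm{div}\,\psi+O\big(\chi_0^2/(\rho u)+1\big).$$

Since $C\chi_0^2/(\rho u)\le\chi_0^3/(\rho u)^2+C^2$, it follows that

$$\mathcal S(g^0)\ge c\,\sigma^{-2}\Lambda^{-1}Y-C.\tag{6.1}$$

*Step 2.* We concentrate part of this gain near $y=0$. Let $\varphi$ be a strictly positive Schwartz function on $R^2$ with Fourier transform supported in the unit disc. One is obtained by convolving the squared modulus of a band-limited Schwartz function with a Gaussian density. Put

$$\varphi_\omega(y)=\omega^2\varphi(\omega y),\qquad\Psi(y)=\int_1^\omega\lambda y\,\varphi(\lambda y)\,d\lambda ,$$

so that $\mathrm{div}\,\Psi=\varphi_\omega-\varphi$. For a band-limited function $\phi(y)=\int\hat\phi(\zeta)e^{\mathrm i\zeta\cdot y}d\zeta$, define

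$$\phi^\sharp(y,\nu)=\int\hat\phi(\zeta)\exp\Big(\mathrm i\zeta\cdot y+\tfrac12\sum_a\nu_a\zeta_a^2\Big)d\zeta .$$

The transforms of $\Psi$ and $\varphi_\omega$ are supported in $|\zeta|\le\omega$, and each of their derivatives is bounded by a constant times a power of $\omega$. Integration by parts shows that, for bounded $\nu$ and every $j$, the functions $\Psi^\sharp$, $\varphi_\omega^\sharp$ and their first two derivatives are at most $C_je^{C\omega^2}(1+|y|)^{-j}$. We take $\eta$ so small that each factor $e^{C\omega^2}$ in this proof is at most $\Lambda^{1/4}$.

Put $g^1_a=-c_1(\sigma\Lambda)^{-1}\chi(A)\,l_a^{-1}\Psi_a^\sharp(y,\nu)$. By Lemma 3.1, the derivative of $y$ in the direction $v_a$ is $l_ae_a/\sigma+O(|y|)$. The same lemma then gives

$$\sum_a\mathcal L_ag^1_a=-c_1\sigma^{-2}\Lambda^{-1}\chi\,(\varphi_\omega^\sharp-\varphi^\sharp)+O(\sigma^{-1}Y).$$

Moreover, $|g^1|^2\le C\sigma^{-2}\Lambda^{-3/2}Y$ and $|\chi\varphi^\sharp|\le CY$. Choose $c_1$ small and put $g=(g^0+g^1)/2$. From (6.1) and the concavity of $\mathcal S$, for large $n$,

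$$\mathcal S(g)\ge\sigma^{-2}\Lambda^{-1}\big(c_1\chi\varphi_\omega^\sharp+cY\big)-C.\tag{6.2}$$

*Step 3.* We take expectations in (6.2). Write $\bar A=EA$ and $\bar y=Ey$.

Suppose first that $\bar A\in\mathcal K$ and $|\bar y|\le2\sigma^{-1/10}$. Then $E|A-\bar A|^2\le C\sigma^2$, and Chebyshev's inequality gives $EY\ge c\sigma^{2/5}$. For $|\zeta|\le\omega$, let

$$\Pi=\prod_i\Big(1+\mathrm i\sigma\sum_a\zeta_a\xi\big((x_a-X_i)/h\big)\Big),$$

the product being over the $n'$ observations included in the sums. The two windows are disjoint for large $n$. By independence,

$$E\Pi=(1+\mathrm i\zeta\cdot\bar y/n')^{n'}=e^{\mathrm i\zeta\cdot\bar y}+O(\sigma),\qquad E|\Pi|^2\le e^{C\omega^2}.$$

When $A\in\mathcal K$, expansion of the logarithm gives

$$\Pi=\exp\Big(\mathrm i\zeta\cdot y+\tfrac12\sum_a\nu_a\zeta_a^2+O(\sigma\omega^3)\Big).$$

We also have $E|\chi(A)-\chi(\bar A)|^2\le C\sigma^2$. Applying the Schwarz inequality and integrating against $\hat\varphi_\omega$, we find

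$$E[\chi\varphi_\omega^\sharp]=\chi(\bar A)\varphi_\omega(\bar y)+O(\sigma\Lambda).\tag{6.3}$$

The first term is nonnegative and the second is $o(EY)$. Hence $E\mathcal S(g)\ge-C$.

Now suppose that $\bar A\notin\mathcal K$ or $|\bar y|>2\sigma^{-1/10}$. If some $E\nu_a$ exceeds twice the maximum of $\nu_a$ on $\mathcal K$, Chernoff's inequality gives $\Pr(\chi(A)>0)\le\exp(-c\sigma^{-2})$. Otherwise Bernstein's inequality gives

$$\Pr(|A-\bar A|>\sigma^{9/10})\le C\exp(-c\sigma^{-1/5}),$$

and off this event either $\chi(A)=0$ or $|y|\ge\sigma^{-1/10}$. In both cases the bounds on $\varphi_\omega^\sharp$ give $|E[\chi\varphi_\omega^\sharp]|\le\sigma^2$ for large $n$. Again $E\mathcal S(g)\ge-C$.

Finally, let $F\in\Sigma(s,L)$. By (4.1) and (4.3), $\chi(\bar A)=1$ and $|\bar y|\le C/\omega$ for large $n$. Therefore (6.2) and (6.3) yield

$$E\mathcal S(g)\ge c\,\omega^2\sigma^{-2}\Lambda^{-1}-C\asymp\frac{(n\omega^2)^{2s/(2s+1)}}{\log n},$$

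which is the asserted order. $\square$

## References

[1] Armstrong, T. B., Kline, P. and Sun, L.: Adapting to misspecification, arXiv:2305.14265.

[2] Azzalini, A.: A note on the estimation of a distribution function and quantiles by a kernel method, *Biometrika*, **68** (1981), 326–328.

[3] Bickel, P. J.: Parametric robustness: small biases can be worthwhile, *Ann. Statist.*, **12** (1984), 864–879.

[4] Brown, L. D.: Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, **42** (1971), 855–903.

[5] Brown, L. D. and Low, M. G.: A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, **24** (1996), 2524–2535.

[6] Cai, T. T. and Low, M. G.: Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation, *Ann. Statist.*, **33** (2005), 184–213.

[7] Efromovich, S.: Second order efficient estimating a smooth distribution function and its applications, *Methodol. Comput. Appl. Probab.*, **3** (2001), 179–198.

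[8] Falk, M.: Relative efficiency and deficiency of kernel type estimators of smooth distribution functions, *Statist. Neerlandica*, **37** (1983), 73–83.

[9] George, E. I.: Minimax multiple shrinkage estimation, *Ann. Statist.*, **14** (1986), 188–205.

[10] Gill, R. D. and Levit, B. Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1** (1995), 59–79.

[11] Golubev, G. K. and Levit, B. Y.: On the second order minimax estimation of distribution functions, *Math. Methods Statist.*, **5** (1996), 1–31.

[12] Golubev, G. K. and Levit, B. Y.: Distribution function estimation: adaptive smoothing, *Math. Methods Statist.*, **5** (1996), 383–403.

[13] Hodges, J. L. and Lehmann, E. L.: The use of previous experience in reaching statistical decisions, *Ann. Math. Statist.*, **23** (1952), 396–407.

[14] Isogai, E. and Hirose, K.: Nonparametric recursive kernel estimators of distribution functions, *Bull. Inform. Cybernet.*, **26** (1994), 87–99.

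[15] Lepski, O. V.: On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35** (1990), 454–466.

[16] Lepski, O., Nemirovski, A. and Spokoiny, V.: On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113** (1999), 221–253.

[17] Levit, B. Y.: On the second order asymptotically minimax estimates, *Teor. Veroyatnost. i Primenen.*, **25** (1980), 561–576.

[18] Read, R. R.: The asymptotic inadmissibility of the sample distribution function, *Ann. Math. Statist.*, **43** (1972), 89–95.

[19] Reiss, R.-D.: Nonparametric estimation of smooth distribution functions, *Scand. J. Statist.*, **8** (1981), 116–119.

[20] Slaoui, Y.: The stochastic approximation method for estimation of a distribution function, *Math. Methods Statist.*, **23** (2014), 306–325.

[21] Stein, C.: Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, *Proc. Third Berkeley Symp. Math. Statist. Probab.*, **1** (1956), 197–206.

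[22] Stein, C.: Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9** (1981), 1135–1151.
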